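# Sharp Margins for Data-Guided Funnel Regulation under an Unknown Linear Exosystem

Claude

*Autonomous unpublished manuscript*

## Abstract

A known nonlinear system must stay in a funnel over a finite horizon and respect its input constraints. It is disturbed by an unknown linear exosystem of order $n$, with known norm bounds, acting through a matrix of rank $r$. A regulator supplements a fixed baseline feedback using state samples with period $h$ and error at most $\epsilon$. We ask how much slack a controller that knows the disturbance must have for this regulator to succeed too.

A margin of order $nh+\epsilon^{1/(2n-r+2)}$ always suffices, with no matching, excitation or spectral separation condition. For exact samples and small $h$, a margin of order $h\min\{n,\log(1/h)/\log\log(1/h)\}$ suffices, so a single sampling period serves exosystems of every order. Both rates are optimal in the worst case over plants: the first for each fixed $(n,r)$, and the second uniformly in $n$. We also find the worst-case logarithmic dependence on the noise when the order is unrestricted. These results give a quantitative and sharp form of the invariance guarantee sought by Rahimi and Mesbahi.

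## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or the induced matrix norm |
| $e_i$ | $i$-th coordinate vector |
| $n,\ r$ | order of the exosystem, rank of the disturbance matrix $F$ |
| $\nu,\ m$ | $n-r+1$ and $2n-r+1$ |
| $h,\ \epsilon$ | sampling period, bound on the measurement error |
| $\vert\eta\vert_t$ | funnel norm $(\eta^\top Q(t)^{-1}\eta)^{1/2}$ |
| $\Lambda(h)$ | $\log(1/h)/\log\log(1/h)$ |
| $\Xi(\epsilon)$ | $\big(\tfrac12\log(1/\epsilon)\,\log\log(1/\epsilon)\big)^{1/2}$ |
| $\mu^\star(h,\epsilon)$ | critical margin (Definition 6) |

## II. Introduction

A vehicle landing in an unknown wind must learn the wind during the maneuver that the wind endangers. If its actuators are limited, or cannot oppose the wind directly, knowing the present disturbance is not enough. The vehicle may have to act now against a force that peaks later, and the time spent learning uses up part of its clearance from the constraints.

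Adaptive control and output regulation mainly give asymptotic answers to this problem. Examples are adaptive internal models [4], adaptation to constant unmatched parameters [5], and recent regulators for exosystems with simple imaginary eigenvalues [6]. Regret-optimal control [7] compares a causal controller with a clairvoyant one, for linear systems and quadratic costs.

Guarantees for the transient are available from barrier functions with disturbance estimators. The sampled estimator in [8, 9] has pointwise error $O(h)$ after one period, and safety follows from a robust barrier condition. Van Wijk et al. [10] handle input constraints, given a robustly invariant backup set and bounds on the disturbance and its derivative. Their forecast error bound grows linearly with the look-ahead, even if the present disturbance is known exactly. These methods allow disturbances that ours does not. They do not claim to succeed whenever a clairvoyant controller has a little slack, and Corollary 15 shows that finitely many derivative bounds cannot support such a claim.

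The closest work is that of Rahimi and Mesbahi [1], which builds on regularizability [2] and funnel synthesis [3]. They call a system *rapidly-regularizable* if a feedforward that knows the disturbance keeps it in the funnel. Their main theorem [1, Theorem 12] asserts that their algorithm, DG-RAN, then does so too, provided the sampling period is below a threshold.

That result leaves several questions open. The threshold is written as a quotient of vectors formed from the unknown disturbance, so it cannot be evaluated beforehand. The samples are exact, and the quadrature error is neglected. The informativity lemma assumes distinct excited eigenvalues, with each eigenvector lying in the range of $F^\top$ or orthogonal to it. No lower bound is given.

Several of our tools have precedents. Choosing a polynomial degree from the noise level is the principle of stable extrapolation [11]. Continuing a sequence by a fitted recurrence goes back to Prony and to partial realization theory [12]. Noise amplification by a power of the window length is familiar from super-resolution [13] and from Turán-type inequalities; see [14] for recent sharp bounds. We also use constraint tightening as in tube MPC [15], and the classical two-point method with moment matching for lower bounds. Our contribution is the resulting sharp law for constrained nonlinear control.

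### A. Statement of contribution

We work with a known, locally Lipschitz plant on a finite horizon, a compact input set, and known norm bounds on the exosystem. Let $\mu^\star$ be the least clairvoyant margin beyond which one sampled regulator is always safe.

1. We give a new regulator and an explicit sufficient condition for funnel invariance (Theorem 10). It covers noise, input constraints and behavior between samples. The exosystem may have repeated, defective, unstable or hidden modes.

2. We prove the rates below as upper bounds for every such plant (Theorem 11). Smooth plants with a nominally contracting funnel attain them (Theorem 14). In the first row, the extremal plant depends on $(n,r)$.

| Regime | Worst-case critical margin |
|---|---|
| fixed $n,r$ | $\Theta\big(h+\epsilon^{1/(2n-r+2)}\big)$ |
| $\epsilon=0$ and $h$ small, uniformly in $n$ | $\Theta\big(h\min\{n,\Lambda(h)\}\big)$ |
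| $h\le\epsilon\to0$ and $n\ge\sqrt{\log(1/\epsilon)}$ | $\exp\big(-(1+o(1))\,\Xi(\epsilon)\big)$ |

3. We show that a positive margin cannot be dispensed with. Rapid regularizability from a given initial state does not by itself yield any positive sampling threshold, for any algorithm (Corollary 15).

### B. Outline

Section III states the problem. Section IV adds a margin to rapid regularizability and reduces safety to forecasting. Section V presents the regulator and the main theorem. Section VI gives the example that proves sharpness, and Section VII concludes.

## III. Problem Statement

Rescale time so that the horizon is $[0,1]$. As in [1], consider

$$
\dot x=f(x,u)+F\dot\theta,\qquad \dot\theta=S\theta,\qquad x\in\mathbb R^{n_x},\quad \theta\in\mathbb R^n. \tag{1}
$$

Here $f$ and $F$ are known, while $S$ and $\theta(0)$ are unknown. Let $r=\operatorname{rank}F\ge1$. After a linear change of the coordinates $\theta$, we have $F=U[\,I_r\ \ 0\,]$ with $U^\top U=I_r$.

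**Assumption 1.** In these coordinates, $\|S\|\le L$ and $\|\dot\theta(0)\|\le M$ for known constants $L\ge1$ and $M\ge2$.

Write $w=F\dot\theta$ and $W(t)=\int_0^t w$. Then

$$
W(t)=\sum_{j\ge0}c_j\frac{t^{j+1}}{(j+1)!},\qquad c_j=FS^j\dot\theta(0),\qquad \|c_j\|\le ML^j .
$$

If $W_N$ is the sum of the terms with $j<N$, then

$$
\|W(t)-W_N(t)\|\le T_N\,t^{N+1}\quad(0\le t\le1),\qquad T_N:=\frac{Me^LL^N}{(N+1)!}. \tag{2}
$$

Let $(\bar x,\bar u)$ be a nominal trajectory of the undisturbed system, and put $\eta=x-\bar x$.

**Assumption 2.** At each time $t\in\{0,h,2h,\dots\}$ the regulator receives $y(t)$ with $\|y(t)-\eta(t)\|\le\epsilon$.

### A. Funnel and Error Dynamics

We are given a quadratic funnel $\{\eta:|\eta|_t\le1\}$ and its baseline gain $K(t)$, for instance from [3]. The matrix $Q(t)\succ0$ is continuous and $K$ is bounded and measurable. The applied input is

$$
u=\upsilon(t,\eta,z):=\bar u(t)+K(t)\eta+z,
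$$

where the correction $z(\cdot)$ is bounded and measurable. If the input set $\mathcal U$ is convex, $\upsilon$ may instead be the projection of this expression onto $\mathcal U$. All results hold for either choice. As in [1], the baseline loop runs in continuous time and only $z$ is computed from samples.

**Assumption 3.** The map $f$ is locally Lipschitz, $\mathcal U$ is compact, and $\upsilon(t,\eta,0)\in\mathcal U$ whenever $|\eta|_t\le1$.

A trajectory is *safe* if $|\eta(t)|_t\le1$ and $u(t)\in\mathcal U$ on $[0,1]$. Multiplying $f$ by a cutoff that equals one near all safe pairs $(x,u)$ does not change the safe trajectories. We therefore take $f$ to be bounded and globally Lipschitz. The error dynamics are

$$
\dot\eta=g(t,\eta,z)+w(t),\qquad g(t,\eta,z):=f\big(\bar x+\eta,\upsilon(t,\eta,z)\big)-f(\bar x,\bar u).
$$

Three constants describe the plant:

- $\ell$ is a Lipschitz constant of $g$ in $\eta$, uniform in $t$ and $z$.
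- $\beta$ bounds $\|g(t,\eta,z)-g(t,\eta,0)\|$ when $|\eta|_t\le1$ and $\upsilon(t,\eta,z)\in\mathcal U$.
- $\Gamma:=e^\ell\max_t\|Q(t)^{-1/2}\|$.

We use Grönwall's inequality in the following form. Suppose $\eta_i(t)=a_i(t)+\int_s^t g(\cdot,\eta_i,z)$ for $i=1,2$, and $\|a_1-a_2\|\le d$ on $[s,t]$. Then

$$
\|\eta_1(t)-\eta_2(t)\|\le d\,e^{\ell(t-s)},\qquad |\eta_1(t)-\eta_2(t)|_t\le\Gamma d. \tag{3}
$$

## IV. Rapid Regularizability with a Margin

An *instance* is a triple $(\eta(0),S,\theta(0))$ satisfying Assumption 1.

**Definition 4.** A pair $(\eta(\cdot),z(\cdot))$ has *margin* $\mu\ge0$ on an interval if, for every $t$ in that interval and every $v$ with $|v|_t\le\mu$,

$$
|\eta(t)+v|_t\le1\qquad\text{and}\qquad \upsilon(t,\eta(t)+v,z(t))\in\mathcal U .
$$

An instance is *$\mu$-regularizable* if some $z$, chosen with full knowledge of the instance, produces a trajectory with margin $\mu$ on $[0,1]$.

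If $\theta(0)\ne0$, every $z$ can be written as $\tilde K\theta$ with $\tilde K=z\theta^\top/\|\theta\|^2$. Thus $\mu=0$ is the rapid regularizability of [1, Definition 6] for the given initial state. No instance has a margin greater than one. By the triangle inequality, moving $\eta(t)$ by at most $d\le\mu$ in the funnel norm, with $z$ unchanged, leaves a margin $\mu-d$.

**Remark 5.** The matrix inequality of [1, Theorem 7] is designed to give a feedforward under which $V=|\eta|_t^2$ cannot increase while $\sigma\le V\le1$. Suppose such a feedforward exists and its input is admissible throughout the funnel, which is automatic for the projected input. Then every initial state in the funnel has margin $1-\max\{\sigma,V(0)\}^{1/2}$. Definition 4 asks for less, since it requires only one good trajectory.

A *sampled regulator* chooses $z(t)$ from $t$, the samples received up to time $t$, and the known data of Section III. It is *safe on an instance* if the trajectory is safe for all measurement errors allowed by Assumption 2.

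**Definition 6.** The *critical margin* $\mu^\star(h,\epsilon)$ is the infimum of the $\mu\ge0$ for which a single sampled regulator is safe on every $\mu$-regularizable instance.

The next statement separates the cost of waiting from the cost of an imperfect forecast.

**Proposition 7.** *Let $\tau<1$ be a sampling time, and apply $z=0$ on $[0,\tau)$. Suppose a continuous $\hat W$ satisfies $\|\hat W-W\|\le\Delta$ on $[0,1]$, and put $\gamma=\Gamma(\epsilon+2\Delta)$. Consider the problem*

$$
\begin{gathered}
\text{find } z \text{ such that } (\hat\eta,z)\text{ has margin }\gamma\text{ on }[\tau,1],\ \text{ where}\\
\hat\eta(t)=y(\tau)+\hat W(t)-\hat W(\tau)+\int_\tau^t g(s,\hat\eta,z)\,ds .
\end{gathered} \tag{4}
$$

*If the instance is $\mu$-regularizable with $\mu\ge\Gamma\beta\tau+2\gamma$, then (4) is feasible, and applying any of its solutions gives a safe trajectory.*

*Proof.* Let $(\eta^*,z^*)$ have margin $\mu$. Let $z^\circ$ equal $0$ before $\tau$ and $z^*$ from $\tau$ on, and let $\eta^\circ$ be its true trajectory. The function $\eta^*$ solves the integral equation of $\eta^\circ$ with the additional term

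$$
\int_0^{\min\{t,\tau\}}\big[g(s,\eta^*,z^*)-g(s,\eta^*,0)\big]\,ds,
$$

whose norm is at most $\beta\tau$. By (3), $|\eta^\circ-\eta^*|_t\le\Gamma\beta\tau$. Hence the state is in the funnel on $[0,\tau]$, and Assumption 3 makes the input admissible before $\tau$. Moreover, $(\eta^\circ,z^*)$ has margin $2\gamma$ on $[\tau,1]$.

For any $z$ on $[\tau,1]$, inequality (3) shows that $\hat\eta$ and the true trajectory differ by at most $\gamma$ in the funnel norm. So $z^*$ solves (4), and every solution of (4) gives a true trajectory with margin zero on $[\tau,1]$. ∎

## V. Data-Guided Regulation by Forecasting

The regulator has two parameters: an integer $1\le N\le m$ and a window length $\tau<1$. We require

$$
\frac{\tau}{Nh}\in\{1,2,\dots\},\qquad 2^N\big(e^{\ell\tau}-1\big)\le\tfrac12 . \tag{5}
$$

Put $t_k=k\tau/N$ for $0\le k\le N$. Let $\mathcal P_N$ be the space of $\mathbb R^{n_x}$-valued polynomials of degree at most $N$ that vanish at $0$. For $P\in\mathcal P_N$, define $\eta_P$ by

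$$
\eta_P(t)=y(0)+P(t)+\int_0^t g(s,\eta_P,0)\,ds .
$$

For square matrices $A=(A_1,\dots,A_\nu)$ and a sequence of vectors $v=(v_j)$, define the residual

$$
(\mathcal R_Av)_j=v_{j+\nu}-\sum_{i=1}^{\nu}A_iv_{j+\nu-i}.
$$

Finally, put $\rho=3mL$, $b=4e^{1+3L}$, and

$$
\Delta=30\,b^N\big(\epsilon\,\tau^{-N}+T_N\tau\big)+\begin{cases}T_N,&N<m,\\0,&N=m.\end{cases} \tag{6}
$$

**Algorithm 1.**

1. Apply $z=0$ on $[0,\tau)$ and record $y(t_0),\dots,y(t_N)$.
2. Find $\hat P\in\mathcal P_N$ with $\eta_{\hat P}(t_k)=y(t_k)$ for all $k$. Write $\hat P(t)=\sum_{j<N}\hat c_j\,t^{j+1}/(j+1)!$.
3. If $N<m$, set $\hat c_j=0$ for $j\ge N$. If $N=m$, let $\hat A$ solve the convex program
$$
\min_A\ \max_{0\le j<n}\ \rho^{-(j+\nu)}\big\|(\mathcal R_A\hat c)_j\big\|\qquad\text{subject to}\quad\|A_i\|\le(\nu L)^i, \tag{7}
$$
and extend $\hat c$ by requiring $(\mathcal R_{\hat A}\hat c)_j=0$ for $j\ge n$.
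4. Set $\hat W(t)=\sum_{j\ge0}\hat c_j\,t^{j+1}/(j+1)!$. Solve (4) with $\Delta$ from (6), and apply the solution on $[\tau,1]$.

Since $m=n+\nu$, program (7) uses only $\hat c_0,\dots,\hat c_{m-1}$. As in [1], computation time is not modeled.

### A. Informativity of the Initial Data

Step 2 fits the nonlinear flow itself to the samples, so no quadrature rule on the sampling grid is involved.

**Lemma 8.** *Under (5), Step 2 has a unique solution, obtained by iterating a contraction with factor $1/2$. It satisfies*

$$
\sum_{j<N}\frac{\|\hat c_j-c_j\|}{(j+1)!}\le E:=5(4e)^N\big(\epsilon\,\tau^{-N}+T_N\tau\big). \tag{8}
$$

*Proof.* Let $l_0,\dots,l_N$ be the Lagrange polynomials of the nodes $t_k$. For $s\in[0,N]$, order the distances from $s$ to $0,\dots,N$ as $d_0\le\dots\le d_N$. Then $d_i\le i$ for $i\ge1$, so the product of any $N$ of them is at most $N!$. Hence $|l_k|\le\binom Nk$ on $[0,\tau]$. With $\|P\|_*=\max_k\|P(t_k)\|$, this gives

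$$
\sup_{[0,\tau]}\|P\|\le2^N\|P\|_* . \tag{9}
$$

Define a map $P\mapsto P^+$ on $\mathcal P_N$ by

$$
P^+(t_k)=P(t_k)+y(t_k)-\eta_P(t_k)=y(t_k)-y(0)-\int_0^{t_k}g(s,\eta_P,0)\,ds .
$$

By (3) and (9), its Lipschitz constant in $\|\cdot\|_*$ is at most $2^N\int_0^\tau\ell e^{\ell s}ds\le1/2$. Its fixed points are exactly the solutions of Step 2. This proves the first claim.

Put $d=\|\hat P-W_N\|_*$ and $R=T_N\tau^{N+1}$. By (2), (3) and (9),

$$
\|\eta_{\hat P}(s)-\eta(s)\|\le(\epsilon+2^Nd+R)\,e^{\ell s}\qquad(0\le s\le\tau).
$$

Subtract the identity $W(t_k)=\eta(t_k)-\eta(0)-\int_0^{t_k}g(s,\eta,0)\,ds$ from the fixed-point equation. Using (5), we obtain

$$
d\le2\epsilon+R+2^{-N-1}(\epsilon+2^Nd+R),
$$

and therefore $d\le5(\epsilon+R)$.

The absolute values of the monomial coefficients of $l_k$ sum to at most $2^N(N/\tau)^N/(k!(N-k)!)$. Summing over $k$ gives at most $4^N(N/\tau)^N/N!\le(4e/\tau)^N$. The left side of (8) is the sum of the norms of the coefficients of $\hat P-W_N$. It is thus at most $(4e/\tau)^Nd\le E$. ∎

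We next show that $m$ coefficients determine the entire future stably. The argument never estimates an eigenvalue, which is why it needs no spectral assumption.

**Lemma 9.** *Under (5), the forecast in Step 4 satisfies $\|\hat W-W\|\le\Delta$ on $[0,1]$.*

*Proof.* If $N<m$, then (2) and (8) bound the error by $E+T_N\le\Delta$. Assume $N=m$.

*The true coefficients obey a recurrence that is feasible in (7).* Split $S^j\dot\theta(0)=(a_j,\tilde a_j)\in\mathbb R^r\times\mathbb R^{n-r}$, so that $c_j=Ua_j$, and split $S$ into blocks accordingly. Put $G_0=S_{11}$ and $G_i=S_{12}S_{22}^{i-1}S_{21}$ for $i\ge1$. Then $\|G_i\|\le L^{i+1}$ and

$$
a_{j+k+1}=S_{12}S_{22}^k\,\tilde a_j+\sum_{i=0}^kG_i\,a_{j+k-i}.
$$

Let $\sum_{l=0}^{\nu-1}\alpha_lX^{\nu-1-l}$ be the characteristic polynomial of $S_{22}$, understood as $1$ if $r=n$. Then $\alpha_0=1$ and $|\alpha_l|\le\binom{\nu-1}{l}L^l$. Set $\alpha_\nu=0$.

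Multiply the identity for $k=\nu-1-l$ by $\alpha_l$ and sum over $0\le l<\nu$. The Cayley–Hamilton theorem removes $\tilde a_j$, leaving

$$
a_{j+\nu}=\sum_{i=1}^{\nu}B_i\,a_{j+\nu-i},\qquad B_i=-\alpha_iI+\sum_{l=0}^{i-1}\alpha_lG_{i-1-l}.
$$

Here $\|B_i\|\le L^i\sum_{l\le i}\binom{\nu-1}{l}\le(\nu L)^i$. So $A_i^\circ=UB_iU^\top$ is feasible in (7), and $\mathcal R_{A^\circ}c=0$.

*The fitted recurrence nearly holds for the true coefficients.* Let $d_j=\hat c_j-c_j$. For $j<m$, inequality (8) gives $\|d_j\|\le(j+1)!\,E\le\rho^jE$. Every feasible $A$ satisfies

$$
\sum_i\|A_i\|\rho^{-i}\le\sum_{i\ge1}3^{-i}=\tfrac12, \tag{10}
$$

so $\|(\mathcal R_Ad)_j\|\le\frac32E\rho^{j+\nu}$ for $j<n$. Taking $A=A^\circ$ shows that the optimal value of (7) is at most $\frac32E$. Hence $s_j:=(\mathcal R_{\hat A}c)_j=(\mathcal R_{\hat A}\hat c)_j-(\mathcal R_{\hat A}d)_j$ satisfies

$$
\|s_j\|\le3E\rho^{j+\nu} \tag{11}
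$$

for $j<n$.

Now $s_j=HS^j\dot\theta(0)$ for a matrix $H$ that does not depend on $j$. By Cayley–Hamilton for $S$, the sequence $s_j$ obeys a scalar recurrence of order $n$ whose $i$-th coefficient has modulus at most $(nL)^i$. Since $\sum_{i\ge1}(nL/\rho)^i\le\frac12$, induction extends (11) to all $j$.

*Propagation.* For $j\ge n$ we have $d_{j+\nu}=\sum_i\hat A_id_{j+\nu-i}-s_j$. By (10), (11) and induction, $\|d_j\|\le6E\rho^j$ for all $j$. The series for $\hat W$ therefore converges, and on $[0,1]$,

$$
\|\hat W-W\|\le6E\sum_{j\ge0}\frac{\rho^j}{(j+1)!}\le6Ee^{3mL}=\Delta. \qquad∎
$$

### B. Invariance Property of the Algorithm

Proposition 7 and Lemma 9 give a condition whose right side can be evaluated before the maneuver.

**Theorem 10.** *Under Assumptions 1–3 and (5), Algorithm 1 is safe on every $\mu$-regularizable instance with*

$$
\mu\ge\Gamma\,(\beta\tau+2\epsilon+4\Delta). \tag{12}
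$$

*Proof.* By Lemma 9, Proposition 7 applies. Its condition $\mu\ge\Gamma\beta\tau+2\gamma$ is (12). ∎

Choosing $N$ and $\tau$ yields the main theorem. Define

$$
\Psi=\max_{1\le k\le m}\ \min\Big\{\frac{L^k}{k!},\ kh+\epsilon^{1/(k+1)}\Big\}.
$$

**Theorem 11 (main theorem).** *Under Assumptions 1–3 there are $C,h_0>0$, depending only on $\ell,\beta,\Gamma,L,M$, with the following property. For all $n\ge r\ge1$, $h>0$ and $0\le\epsilon\le1$, Algorithm 1 with the parameters chosen below is safe on every $C\Psi$-regularizable instance. Moreover,*

$$
\mu^\star(h,\epsilon)\le C\big(nh+\epsilon^{1/(2n-r+2)}\big), \tag{13}
$$

*and, for $h\le h_0$ and small $\epsilon$,*

$$
\mu^\star(h,\epsilon)\le C\,h\min\{n,\Lambda(h)\}+e^{-(1-o(1))\,\Xi(\epsilon)}. \tag{14}
$$

*The $o(1)$ tends to zero as $\epsilon\to0$, uniformly in $n,r,h$. The last term is absent when $\epsilon=0$.*

*Proof.* It suffices to treat $\Psi\le\Psi_0$ for a small constant $\Psi_0(\ell,L)<1$. Indeed, if $\Psi>\Psi_0$ and $C\ge1/\Psi_0$, there are no $C\Psi$-regularizable instances.

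Let $N$ be the largest $k\le m$ with $L^k/k!>\Psi$. It exists because $L\ge1$. By the definition of $\Psi$,

$$
Nh\le\Psi,\qquad\epsilon\le\Psi^{N+1}.
$$

Let $\tau$ be the smallest multiple of $Nh$ that is at least $b\Psi$. Then $\tau\le(b+1)\Psi$. Also,

$$
2^N\Psi\le\sqrt\Psi\,\sqrt{(4L)^N/N!}\le e^{2L}\sqrt\Psi .
$$

Thus, for small enough $\Psi_0$, we have $\tau<1$ and

$$
2^N(e^{\ell\tau}-1)\le\ell e^\ell(b+1)e^{2L}\sqrt\Psi\le\tfrac12 .
$$

This verifies (5).

The terms in (6) satisfy

$$
b^N\epsilon\,\tau^{-N}\le\Psi,\qquad b^NT_N\tau\le Me^{L+bL}(b+1)\Psi .
$$

If $N<m$, maximality gives $L^{N+1}/(N+1)!\le\Psi$, so $T_N\le Me^L\Psi$. The right side of (12) is therefore at most $C\Psi$, which proves the first claim.

Inequality (13) follows, after enlarging $C$, from $\Psi\le mh+\epsilon^{1/(m+1)}$ and $m\le2n$.

For (14), use

$$
\Psi\le\max_{k\le m}\min\{L^k/k!,\,kh\}+\sup_{k\ge1}\min\{L^k/k!,\,\epsilon^{1/(k+1)}\}.
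$$

The sequence $L^k/k!$ is eventually decreasing and equals $e^{-(1+o(1))k\log k}$. For small $h$, it is at most $h$ once $k\ge\lceil2\Lambda(h)\rceil$. So the first term is at most $h\min\{m,\lceil2\Lambda(h)\rceil\}$.

For the second term, let

$$
k_\epsilon=\Big\lceil\big(2\log(1/\epsilon)/\log\log(1/\epsilon)\big)^{1/2}\Big\rceil .
$$

As $\epsilon\to0$,

$$
k_\epsilon\log k_\epsilon\sim\frac{\log(1/\epsilon)}{k_\epsilon+1}\sim\Xi(\epsilon). \tag{15}
$$

Bound the minimum by $\epsilon^{1/(k_\epsilon+1)}$ for $k\le k_\epsilon$, and by $L^{k_\epsilon}/k_\epsilon!$ for $k>k_\epsilon$. Then (15) gives (14). ∎

**Remark 12.** In terms of the sampling period, a margin $\mu\le1$ is sufficient when $h\le\mu/(2Cn)$ and $\epsilon\le(\mu/2C)^{2n-r+2}$. With exact samples and small $\mu$, a period $h\le c\mu/\Lambda(\mu)$ is sufficient, where $c>0$ does not depend on $n$. The constants are conservative: our $C$ is doubly exponential in $L$. Steps 2 and 3 are a contraction and a convex program. Step 4 is a trajectory feasibility problem for a known disturbance, and is nonconvex in general.

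## VI. A Worst-Case Example

Fix $r\ge1$ and a gain $\kappa\ge100$. Let $\phi$ be smooth with $\phi(q)=1/q$ for $q\ge1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. The plant $\Sigma_{r,\kappa}$ has state $(\xi,p,q,\mathsf t)\in\mathbb R^{r+3}$, input set $\mathcal U=[-1,1]$, and dynamics

$$
\dot\xi=[\,I_r\ \ 0\,]\dot\theta,\qquad\dot p=u,\qquad
\dot q=-u\,\phi(q)\big[2p+\kappa\chi(\mathsf t)(\xi_1-3-\mathsf t)\big],\qquad\dot{\mathsf t}=1 .
$$

Take $\bar x(t)=(0,0,0,t)$, $\bar u=0$, $K=0$ and $Q(t)=(24+t)I$. Assumption 3 holds. With no disturbance and $z=0$, the error is constant, so $V=|\eta|_t^2$ obeys $\dot V\le-V/25$. The funnel is therefore nominally invariant with a strict decay rate. For fixed $r$ and $\kappa$, the constants $\ell,\beta,\Gamma$ do not depend on $n$.

In this section we identify $w$ with its $\xi$-block. When $w$ is close to $e_1$, it pushes the state outward. The controller can compensate by holding $u=1$ or by holding $u=-1$. The correct sign depends on the second half of the horizon, but the choice must be made almost immediately.

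For continuous disturbances $w_+,w_-$ with integrals $W_+,W_-$, put

$$
D=\tfrac12(W_+-W_-),\qquad\delta=\int_0^1\chi D_1\,dt,\qquad\iota=\frac1{12\kappa}.
$$

Call the pair *conflicting* if

$$
\|w_\pm(t)-e_1\|\le\iota\ \text{ on }[0,1],\qquad\delta>0,\qquad9\|D(1)\|\le\kappa\delta. \tag{16}
$$

**Lemma 13.** *For every conflicting pair and every $\zeta\in[0,1]$, there is a common initial state with the following properties.*

*(i) Under each of the two disturbances, some correction gives margin $\zeta/50$.*

*(ii) Suppose $0<\tau\le\frac12$ and $\|D(jh)\|\le\epsilon$ whenever $jh<\tau$. If $\zeta<\min\{2\kappa\delta,\tau/2\}$, then no sampled regulator is safe under both disturbances.*

*Consequently, if both disturbances satisfy Assumption 1 and $\tau$ is as in (ii), then*

$$
\mu^\star(h,\epsilon)\ge\tfrac1{100}\min\{\delta,\tau\}. \tag{17}
$$

*Proof.* *Choice of the initial state.* Take $p(0)=\mathsf t(0)=0$ and $\xi(0)=ae_1$ with $|a-3|\le2\iota$. For $s=\pm1$, the trajectory $\xi^s=ae_1+W_s$ satisfies $\|\xi^s(t)-(3+t)e_1\|\le3\iota\le\frac14$. Define

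$$
\varphi_s(t)=\kappa\chi(t)\big(\xi^s_1(t)-3-t\big),\qquad I_s=s\int_0^1\varphi_s,\qquad J_s=\|\xi^s(1)\|^2-2I_s .
$$

Then $|\varphi_s|\le\frac14$ and $I_++I_-=2\kappa\delta$. Since $\|\xi^s\|\le17/4$,

$$
\big|\,\|\xi^+(1)\|^2-\|\xi^-(1)\|^2\big|\le17\|D(1)\|\le2\kappa\delta. \tag{18}
$$

At $a=3+2\iota$, both functions $\varphi_s$ are at least $\kappa\iota\chi$. Because $\|D\|\le\iota$, this gives $I_+-I_-\ge2\kappa\iota\int_0^1\chi\ge2\kappa\delta$. At $a=3-2\iota$ we likewise have $I_+-I_-\le-2\kappa\delta$. By (18), $J_+-J_-$ changes sign between these values of $a$.

Fix $a$ such that $J_+=J_-=:J$. Then (18) gives $|I_+-I_-|\le\kappa\delta$, so

$$
I_s\ge\kappa\delta/2\qquad(s=\pm1). \tag{19}
$$

Set $q(0)=(26-\zeta-J)^{1/2}$. Since $J<19$, we have $q(0)^2\ge6$. For any input with $|u|\le1$, and as long as $q\ge1$,

$$
q(t)^2=q(0)^2-2p(t)^2-2\int_0^tu\varphi_s\ \ge\ \tfrac72 .
$$

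So $q\ge1$ throughout. The funnel constraint is $H(t)\le0$, where

$$
H(t):=\|\eta(t)\|^2-24-t=\|\xi^s(t)\|^2+q(0)^2-p(t)^2-2\int_0^tu\varphi_s-24-t .
$$

In particular,

$$
H(1)=-\zeta+1-p(1)^2+2I_s-2\int_0^1u\varphi_s . \tag{20}
$$

*Proof of (i).* Under $w_s$, apply $u\equiv s$. Then $H(1)=-\zeta$. Since $\langle\xi^s,w_s\rangle\ge\frac{11}4-\frac{17}4\iota\ge2$,

$$
\dot H=2\langle\xi^s,w_s\rangle-2t-2s\varphi_s-1\ge\tfrac12 .
$$

Thus $H\le-\zeta$ on $[0,1]$, and $|\eta|_t\le(1-\zeta/25)^{1/2}\le1-\zeta/50$. The input condition in Definition 4 holds because $K=0$.

*Proof of (ii).* Consider any input with $|u|\le1$. Choose $\sigma=\pm1$ with $\sigma p(1)\ge0$, and put

$$
\omega=1-|p(1)|=\int_0^1(1-\sigma u).
$$

The integrand is nonnegative. We have $1-p(1)^2\ge\omega$ and $\int_0^1 u\varphi_s\le\sigma sI_s+\omega/4$. So (20) gives

$$
H(1)\ge-\zeta+\omega/2+2I_s(1-\sigma s).
$$

By (19) and $\zeta<2\kappa\delta$, safety under $w_s$ forces $\sigma=s$ and $\omega\le2\zeta$. In particular it forces

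$$
\int_0^\tau(1-su)\le2\zeta. \tag{21}
$$

Suppose a regulator is safe under both disturbances. Under $w_s$, add the measurement error $-sD(jh)$ to the $\xi$-block at each sampling time $jh<\tau$. The measured $\xi$-blocks then agree in the two cases. On $[0,\tau]$ we have $\chi=0$, so $p$ and $q$ do not depend on $\xi$. By induction over the samples, the regulator sees the same data and applies the same input on $[0,\tau)$ in both cases. Adding (21) for $s=\pm1$ gives $2\tau\le4\zeta$, a contradiction.

Letting $\zeta$ increase to $\min\{2\kappa\delta,\tau/2\}$ proves (17). ∎

**Theorem 14 (sharpness).** *Let $n\ge r\ge1$, $L\ge1$ and $M\ge2$.*

*(a) There are absolute constants $c,h_1>0$ such that, for the plant $\Sigma_{r,100}$, all $h\le h_1$ and all $\epsilon\ge0$,*

$$
\mu^\star(h,\epsilon)\ge c\,h\min\{n,\Lambda(h)\}.
$$

*(b) For the same plant, as $\epsilon\to0$, uniformly in $h>0$ and $n\ge\sqrt{\log(1/\epsilon)}$,*

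$$
\mu^\star(h,\epsilon)\ge e^{-(1+o(1))\,\Xi(\epsilon)}.
$$

*(c) For the plant $\Sigma_{r,\kappa}$ with $\kappa=9\cdot4^{m+1}$, there is $c(m)>0$ such that, for all $h,\epsilon\le1$,*

$$
\mu^\star(h,\epsilon)\ge c(m)\big(h+\epsilon^{1/(2n-r+2)}\big).
$$

*Proof.* Put $\lambda=1/(100\kappa)$. Every exosystem below satisfies

$$
\|S\|+\|\dot\theta(0)-e_1\|\le7\lambda. \tag{22}
$$

This implies Assumption 1. It also gives $\|w(t)-e_1\|\le e^{7\lambda}-1\le8\lambda\le\iota$, which is the first condition in (16).

*Pair 1: agreement at the first sample.* Take $S=\lambda I$ and $\dot\theta(0)=(1\pm\lambda)e_1$. Then $D(t)=(e^{\lambda t}-1)e_1$, so $\|D(1)\|\le2\lambda$ and $\delta\ge3\lambda/16$. The pair is conflicting because $\kappa\ge100$. With $\tau=\min\{h,\frac12\}$, inequality (17) gives

$$
\mu^\star\ge\lambda h/600\qquad(h\le1). \tag{23}
$$

*Pair 2: agreement to order $k$.* Let $1\le k\le n-2$ and $0\le h'\le1/(2k)$. Put

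$$
\pi(t)=(1-t)\prod_{j=0}^{k-1}(t-jh'),\qquad0<A\le\bar A_k:=\frac{(\lambda/2)^{k+1}}{(k+1)!},
$$

and define

$$
\theta_1(t)=e^{\lambda t}\big(\lambda^{-1}\pm A\pi(t)\big),\qquad\theta_{j+2}(t)=e^{\lambda t}\frac{(\lambda t)^j}{j!}\quad(0\le j\le n-2).
$$

The absolute values of the coefficients of $\pi$ sum to at most $2^{k+1}$. Hence $A\pi'(t)=\lambda\sum_{j=0}^ka_j(\lambda t)^j/j!$ with $\sum_j|a_j|\le1$. It follows that

$$
\dot\theta_1=\lambda\theta_1\pm\lambda\sum_{j=0}^ka_j\theta_{j+2},\qquad\dot\theta_2=\lambda\theta_2,\qquad\dot\theta_i=\lambda(\theta_i+\theta_{i-1})\quad(i\ge3).
$$

This is an exosystem with $\|S\|\le3\lambda$. Since $\theta(0)=\lambda^{-1}e_1+e_2$, we have $\dot\theta(0)=e_1+Se_2$, and (22) holds.

Here $D(t)=Ae^{\lambda t}\pi(t)e_1$, so $D(1)=0$. Also $\pi\ge0$ on $[\frac12,1]$ and $\pi(t)\ge4^{-k}(1-t)$ on $[\frac34,1]$. Thus $\delta\ge4^{-k}A/32$, and the pair is conflicting.

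*Proof of (a).* For $n\le2$, use (23). For $n\ge3$ and small $h$, take

$$
k=\min\{n-2,\lfloor\Lambda(h)/2\rfloor\}\ge\tfrac13\min\{n,\Lambda(h)\},
$$

with $h'=h$, $A=\bar A_k$ and $\tau=kh\le\frac12$. Then $D$ vanishes at every sampling time before $\tau$. The sequence $4^{-k}\bar A_k$ is decreasing and equals $e^{-(1+o(1))k\log k}$. Therefore $\delta\ge h^{1/2+o(1)}\ge kh$, and (17) gives $\mu^\star\ge kh/100$.

*Proof of (b).* For small $\epsilon$, we have $k=k_\epsilon\le n-2$. Take $h'=0$, $\tau=\frac12\epsilon^{1/(k+1)}$ and $A=\min\{\bar A_k,\tau\}$. On $[0,\tau]$ we have $\|D\|\le2A\tau^k\le\epsilon$. By (17) and (15),

$$
\mu^\star\ge\frac{4^{-k}}{3200}\min\{\bar A_k,\tau\}=e^{-(1+o(1))\,\Xi(\epsilon)} .
$$

*Pair 3: agreement to order $m$.* Form a directed graph on $\{1,\dots,n\}$ with forward edges $i\to i+1$. If $r<n$, add the return path

$$
n\to n-1\to\dots\to r+1\to1 .
$$

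Let $G$ be its adjacency matrix, with an edge $i\to j$ represented by $e_je_i^\top$. It is a sum of two partial permutation matrices, so $\|G\|\le2$. Let $Z$ represent one marked edge: the loop $n\to n$ if $r<n$, and the edge $n\to1$ if $r=n$. For $0<A\le1$, take

$$
S_\pm=\lambda(4I+G\pm AZ),\qquad\theta(0)=S_\pm^{-1}e_1 .
$$

The inverses exist because $\|G\pm AZ\|\le3$, and (22) holds.

The vector $v_j=\frac12\big[(G+AZ)^j-(G-AZ)^j\big]e_1$ is a weighted count of the walks of length $j$ from vertex $1$ that use the marked edge an odd number of times. Its entries are nonnegative, and $\|v_j\|\le3^jA$.

Such a walk needs at least $(n-1)+1+(n-r)=m-1$ steps to end in $\{1,\dots,r\}$. One walk of exactly this length, with weight $A$, ends at vertex $1$. Since

$$
D(t)=\int_0^te^{4\lambda s}\sum_{j\ge m-1}\frac{(\lambda s)^j}{j!}\,[\,I_r\ \ 0\,]v_j\,ds,
$$

we obtain, with $A'=A\lambda^{m-1}/m!$,

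$$
A't^m\le D_1(t)\le\|D(t)\|\le3^mA't^m .
$$

Hence $\delta\ge\frac14(\frac34)^mA'$ and $\|D(1)\|\le4^{m+1}\delta$. The pair is conflicting for $\kappa=9\cdot4^{m+1}$.

*Proof of (c).* For $\epsilon>0$, take $A=\tau=\frac12\epsilon^{1/(m+1)}$. Since $m\ge2$, we have $3^m\lambda^{m-1}\le1$, so $\|D\|\le A\tau^m\le\epsilon$ on $[0,\tau]$. By (17), $\mu^\star$ is at least $\epsilon^{1/(m+1)}$ times a positive constant depending only on $m$. Combining this with (23) proves (c). ∎

The same example shows that the positive margin cannot be dropped, and that the exosystem cannot be replaced by finite smoothness.

**Corollary 15.** *Consider $\Sigma_{r,100}$ with exact samples.*

*(a) For every $n\ge r$ there are two fixed $0$-regularizable instances such that, for every $h>0$, every sampled regulator fails on at least one of them.*

*(b) Fix $k\ge0$. Replace the exosystem by the class of all smooth $w$ with $\|w^{(j)}\|\le ML^j$ on $[0,1]$ for $0\le j\le k$. Then the critical margin is bounded below by a positive constant independent of $h$.*

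*Proof.* For (a), apply Lemma 13 to Pair 1 with $\zeta=0$ and $\tau=\min\{h,\frac12\}$. The initial state does not depend on $h$.

For (b), let $\varpi\ge0$ be a nonzero smooth bump supported in $(\frac34,1)$, and put $W_\pm(t)=(t\pm A\varpi(t))e_1$. For small $A>0$, both disturbances are in the class and the pair is conflicting. Apply Lemma 13 with $\tau=\frac12$. ∎

By part (a), any family of regulators indexed by $h$ fails on one fixed rapidly-regularizable instance for arbitrarily small $h$. So [1, Theorem 12] needs a margin if its definition of rapid regularizability is read for a given initial state. We claim no lower bound for the smaller class of systems that satisfy the pointwise condition of Remark 5.

## VII. Conclusion

For a known nonlinear plant on a finite horizon, clairvoyant feasibility with a small margin implies that a sampled regulator can keep the funnel invariant under an unknown, norm-bounded linear exosystem. We determined the worst-case size of this margin in three regimes. In each, the loss comes from the time needed to tell apart disturbances that call for different plans.

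The lower bounds are worst-case statements, and particular plants may need less margin. It remains open to characterize the critical margin of an individual plant, and to obtain constants small enough for direct use in guidance design.
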